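# Log-Det Sum-of-Ranks Minimization via Tensor Iteratively Reweighted Least Squares: Global Convergence and the Exact Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krämer proved that limits of global minimizers of the log-det function solve the affine sum-of-ranks minimization (ASRM) problem. For the associated algorithm IRLS-$0\mathcal K$, he showed that a subsequence approaches stationary points if the regularization parameter $\gamma$ declines slowly enough. We determine when the iterates themselves converge to the ASRM solution, for the Tucker family and Gaussian measurements. For tensors of order $d\ge4$, large mode size $n$ and multilinear rank at most $r$, the transition occurs at $\alpha_d\,r\,n^{d-1}$ measurements, with an explicit constant $\alpha_d<1/4$. Above it, the entire sequence converges to the solution for every schedule $\gamma\searrow0$, at an explicit rate independent of the singular values. Below it, there are uniquely solvable instances on which every schedule fails. The same holds for $d=3$ once $r$ exceeds an absolute constant. We also extend the result to a class of hierarchical families.

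## 1. Introduction

Let $d\ge3$ and $[d]=\{1,\dots,d\}$. For a tensor $X\in\mathbb R^{n\times\dots\times n}$ of order $d$, let $X^{[J]}$ be the matricization whose rows are indexed by the modes in $J\subset[d]$. Given a family $\mathcal K$ of such subsets and a linear operator $\mathcal L$ with values in $\mathbb R^\ell$, the ASRM problem is
$$\min_X\ \sum_{J\in\mathcal K}\operatorname{rank}(X^{[J]})\quad\text{subject to}\quad\mathcal L(X)=y.\tag{1.1}$$
Except in Section 5, we take the Tucker family $\mathcal K=\{\{1\},\dots,\{d\}\}$. The measurements are $y=\mathcal L(X_*)$ for a nonzero reference solution $X_*$ in
$$V_{\le r}:=\{X\mid\operatorname{rank}(X^{[\mu]})\le r,\ \mu\in[d]\}.$$

### 1.1. Approaches to ASRM and tensor recovery

Krämer [10] introduced IRLS-$0\mathcal K$, building on iteratively reweighted least squares (IRLS) for vectors and matrices [3, 4, 9, 15]. His Theorem 2.4 identifies limits of global minimizers of the log-det function as solutions of (1.1). His Theorem 3.3 concerns the iterates. For $\gamma\searrow0$, it yields a subsequence that approaches stationary points, under a schedule defined through the distance to these points. It gives neither convergence nor a relation to the solutions of (1.1). Some assumption on $\mathcal L$ is needed for this, since the iterates may diverge [9, Proposition 3.12].

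For matrices, null space properties give local convergence of nonconvex IRLS [13] and global linear convergence of nuclear norm IRLS [11]. For tensors, Mu, Huang, Wright and Goldfarb [16, Theorem 3] showed that any weighted sum of the nuclear norms of the $X^{[\mu]}$ fails with high probability on some $X_*\in V_{\le r}$ if $\ell\le(1-\varepsilon)rn^{d-1}$. Methods of another kind, which take rank bounds as input and use a spectral initialization, need only about $n^{d/2}$ measurements [6, 14]. We know of no earlier recovery guarantee for IRLS-$0\mathcal K$ with $d\geq 3$.

### 1.2. Contributions and organization of this paper

- Section 2 states the main result, Theorem 2.2. For Gaussian operators, it strengthens the conclusion of [10, Theorem 3.3] to convergence of the whole sequence to the solution of (1.1). It removes the condition on the speed of decline of $\gamma$, gives a rate, and determines the exact asymptotic number of measurements. This number is more than four times smaller than the lower bound for sums of nuclear norms.
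- Section 3 describes one least squares step and finds a class of weights that the iteration never leaves.
- Section 4 deduces convergence above the threshold and stagnation below it.
- Section 5 treats hierarchical families with equal branches.
- Appendix A contains the probabilistic estimates.

### 1.3. Iteratively reweighted least squares (IRLS)

Let $G_\mu=G_\mu(X,\gamma):=X^{[\mu]}(X^{[\mu]})^T+\gamma I$ and $f_\gamma(X):=\sum_\mu\log\det G_\mu$. A *schedule* is a weakly decreasing sequence $\gamma^{(i)}>0$. The iteration starts at the canonical value $X^{(0)}=\operatorname{argmin}_{\mathcal L(X)=y}\|X\|_F$. We do not switch to complementary weights, so that
$$W^{(i)}_\mu:=G_\mu(X^{(i)},\gamma^{(i)})^{-1},\qquad X^{(i+1)}:=\operatorname*{argmin}_{\mathcal L(X)=y}\ \sum_\mu\|(W_\mu^{(i)})^{1/2}X^{[\mu]}\|_F^2.$$
The augmented function of [10] satisfies
$$J_\gamma(X,W):=\sum_\mu\big(\operatorname{tr}(W_\mu G_\mu)-\log\det W_\mu-n\big)=f_\gamma(X)+\sum_\lambda(\lambda-1-\log\lambda),\tag{1.2}$$
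where $\lambda$ runs through the eigenvalues of all $W_\mu G_\mu$. With $f_i:=f_{\gamma^{(i)}}(X^{(i)})$, it follows that
$$f_i=J_{\gamma^{(i)}}(X^{(i)},W^{(i)})\ge J_{\gamma^{(i)}}(X^{(i+1)},W^{(i)})\ge J_{\gamma^{(i+1)}}(X^{(i+1)},W^{(i)})\ge f_{i+1}.\tag{1.3}$$

### 1.4. Asymptotic setting and notation

We fix $d$, $r$ and $\alpha>0$, and let $n\to\infty$ with $\ell/n^{d-1}\to\alpha$. The matrix $L\in\mathbb R^{\ell\times n^d}$ of $\mathcal L$ has independent standard normal entries.

All estimates are uniform in $X_*$, the schedule and the iteration index. The symbol $\tilde O$ hides powers of $\log n$. We write $O_F(x)$ and $O_2(x)$ for terms whose Frobenius or spectral norm is $O(x)$.

An $n\times n$ matrix $B_\mu$ acts on tensors through the mode in its subscript, $(B_\mu X)^{[\mu]}:=B_\mu X^{[\mu]}$. Its trace and norms always refer to the $n\times n$ matrix. Matrices acting on different modes commute.

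## 2. Underlying structure and global behavior

### 2.1. The row space of a Gaussian operator

Let $P$ be the orthogonal projector onto $\operatorname{kernel}(\mathcal L)^\perp$, and set
$$p:=\ell/n^d,\qquad\Delta:=P-pI,\qquad k:=\lceil\log^3n\rceil.$$
Note that $np\to\alpha$.

**Lemma 2.1.** *For large $n$, the following hold with probability at least $1-e^{-n}$, for all modes $\mu\neq\nu$ and all symmetric matrices $C_\mu,B_\nu$.*

*(i) For $1\le h\le k^2$ and $T,T'\in V_{\le h}$, with $c_d$ depending only on $d$,*
$$|\langle T,\Delta T'\rangle|\le c_d\,p\sqrt{nh/\ell}\ \|T\|_F\|T'\|_F.$$

*(ii) For every $T\in V_{\le k^2}$ with $\|T\|_F=1$, the tensor $Z=\sqrt{n/p}\,\Delta T$ satisfies*
$$Z^{[\mu]}(Z^{[\mu]})^T=I+\tilde O_2(n^{-1/2}),\qquad\|C_\mu B_\nu Z\|_F\le\tilde O(n^{-1/2})\|C_\mu\|_F\|B_\nu\|_F.\tag{2.1}$$

*(iii)* $\ \|PC_\mu B_\nu P-n^{-2}\operatorname{tr}(C_\mu)\operatorname{tr}(B_\nu)P\|_2\le O(1/n)\|C_\mu\|_F\|B_\nu\|_2.$

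*Proof.* See Appendix A. ∎

All arguments in Sections 3 to 5 are deterministic and take place on this event.

### 2.2. Convergence of the iterates and phase transition

We define
$$\varphi(w):=\Big(\frac d{d-1+w}\Big)^2,\qquad\alpha_d:=\max_{0\le w\le1}\big(w-w^2\varphi(w)\big).\tag{2.2}$$
For example, $\alpha_3\approx0.151$, $\alpha_4\approx0.179$ and $\alpha_8\approx0.217$. Inserting $w=1/2$ and using $\varphi>1$ on $[0,1)$ gives $0.14\le\alpha_d<1/4$. The maximized expression is nonpositive for $1\le w\le4$.

With the absolute constant $\bar\alpha:=1152c_3^2$, we will use the condition
$$d\ge4\qquad\text{or}\qquad\alpha>\bar\alpha.\tag{2.3}$$

**Theorem 2.2.** *Fix also a number $\rho>\alpha/\alpha_d$. There are $C,c>0$, depending only on $d,r,\alpha$, such that for large $n$ the following hold with probability at least $1-e^{-n}$, simultaneously for all $X_*\in V_{\le r}\setminus\{0\}$ and all schedules.*

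*(i) $X_*$ is the unique solution of (1.1).*

*(ii) If $\alpha>\alpha_dr$ and (2.3) holds, then for all $i\ge0$,*
$$\|X^{(i)}-X_*\|_F\le C\Big(e^{-ci/n}\|X_*\|_F+n\max_{0\le j\le i}e^{-c(i-j)/n}\sqrt{\gamma^{(j)}}\Big).$$
*In particular, $X^{(i)}\to X_*$ whenever $\gamma^{(i)}\to0$. The convergence is linear for every geometric schedule.*

*(iii) If $\|X_*^{[\mu]}\|_2^2\le\|X_*\|_F^2/\rho$ for all $\mu$, then for all $i\ge0$,*
$$\|X^{(i)}\|_F\le Cn^{-1/2}\|X_*\|_F.$$

**Remark 2.3.** If $\alpha<\alpha_dr$, part (iii) applies with $\rho=r$ to $X_*=\sum_{j\le r}e_j^{\otimes d}$. For $r=1$ it applies to every $X_*$. Hence $\alpha_drn^{d-1}$ is the exact threshold for recovering all of $V_{\le r}$ if $d\ge4$, or if $d=3$ and $r\ge\bar\alpha/\alpha_3$. Adaptive schedules are included, among them the one in [10, Theorem 3.3 (iv)].

*Proof.* See Section 4.2. ∎

## 3. A single reweighted least squares step

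We show that each iterate is a tensor of polylogarithmic rank plus a remainder whose matricizations are well conditioned. This remainder keeps the weights under control, however small $\gamma$ is.

### 3.1. Regular weights

Let $t_j:=2^{j-m}/25$ for $j=0,\dots,m$, where the integer $m=O(\log n)$ is determined by $p\le t_0<2p$.

**Definition 3.1.** Symmetric positive definite matrices $M_\mu=I-A_\mu$, $\mu\in[d]$, are *regular* if each satisfies:

- (R1) $M_\mu\preceq1.1I$, $\ \|A_\mu\|_F\le k$ and $|\operatorname{tr}A_\mu|\le\sqrt n\log^{5/2}n$.
- (R2) For $j=0,\dots,m$, at most $(j+1)k$ eigenvalues of $M_\mu$ are smaller than $t_j$.

We write $M:=\frac1d\sum_\mu M_\mu$ for the resulting operator on tensors.

The next lemma is an elementary form of the known low rank approximability of solutions of Kronecker sum equations (cf. [5]).

**Lemma 3.2.** *Let the $M_\mu$ be regular, $p'=(1+o(1))p$ and $T\in V_{\le h}$. Then $U=(M+p'I)^{-1}T$ lies within distance $n^{-2}\|T\|_F$ of $V_{\le h'}$, where $h'=O(h\log^2n)$.*

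*Proof.* Fix $\mu$ and put $K=M_\mu/d+p'I$. Then $KU^{[\mu]}+U^{[\mu]}K'=T^{[\mu]}$ for some $K'\succeq0$. If $K'v=\lambda v$, then $U^{[\mu]}v=(K+\lambda I)^{-1}T^{[\mu]}v$.

Cover the spectrum of $K$, which lies in $[p',1]$, by $O(\log n)$ intervals of the form $[x,2x)$. On each, expand $z\mapsto1/(z+\lambda)$ in a geometric series about the midpoint. The error after $q$ terms is at most $3^{-q}/p'$, uniformly in $\lambda\ge0$. This is below $n^{-2}/d$ for some $q=O(\log n)$.

The piecewise polynomials of degree less than $q$ in $K$, applied to $\operatorname{range}(T^{[\mu]})$, span a space of dimension $O(h\log^2n)$. Summing over an orthonormal eigenbasis of $K'$ shows that projecting mode $\mu$ onto this space changes $U$ by at most $n^{-2}\|T\|_F/d$. Projecting all modes gives the claim. ∎

### 3.2. Structure of the update

**Proposition 3.3.** *Let the $M_\mu$ be regular and let $X$ minimize $\langle X,MX\rangle$ over $\mathcal L^{-1}(y)$. There are $s>0$ and orthogonal projectors $\Omega_\mu$ of rank $O(\log^4n)$ with $X_*^{[\mu]}\Omega_\mu=X_*^{[\mu]}$, such that*
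$$Y_\mu:=X^{[\mu]}/s,\qquad H_\mu:=Y_\mu(I-\Omega_\mu)Y_\mu^T$$
*have the following properties.*

*(i) $\|X-X_*\|_F=(1+o(1))\,sn/\sqrt\alpha$.*

*(ii) $\|H_\mu-\varphi(M_\mu)\|_2=o(1)$, $\ \|H_\mu-\varphi(M_\mu)\|_F=o(k)$ and $\operatorname{tr}H_\mu=n+o(1)$.*

*(iii) Under (2.3), at most $(j+1)k$ eigenvalues of $Y_\mu Y_\mu^T$ exceed $1/(1.1t_j)$, for $j=0,\dots,m$.*

*(iv) If $M_\mu\succeq wI$ for all $\mu$, where $1/25\le w\le0.9$, then*
$$\|X\|_F=O(n^{-1/2})\|X_*\|_F,\qquad\|Y_\mu\Omega_\mu\|_2^2\le\frac{\alpha\|X_*^{[\mu]}\|_2^2}{w^2\|X_*\|_F^2}+o(1).$$

*Proof.* By optimality, $\Lambda:=MX$ lies in $\operatorname{range}(P)$. It is nonzero, since $PX=PX_*\ne0$ by Lemma 2.1 (i). We scale $X_*$ so that $\|\Lambda\|_F^2=n$. The number $s$ will then be $1+o(1)$.

*Step 1: the residual.* Let $\Pi^{(j)}$ be the product over all modes of the spectral projectors of $M_\mu$ for eigenvalues below $t_j$. Its range lies in $V_{\le(j+1)k}$. Set
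$$\Pi^{(-1)}:=0,\quad\Pi:=\Pi^{(m)},\quad Q:=(I-\Pi)M^{-1},\quad B_\mu:=(I-A_\mu/d)^{-1}-I.$$
Then $\|Q\|_2\le25d$ and $(I+B_\mu)^2=\varphi(M_\mu)$. By (R1),
$$\|B_\mu\|_2\le\tfrac12,\qquad\|B_\mu\|_F\le k,\qquad\operatorname{tr}B_\mu=O(\sqrt n\log^{5/2}n).$$

All these operators are diagonal in one product basis. Consider a basis tensor on which the $A_\mu$ have eigenvalues $a_\mu$ with mean $\bar a$. If it lies in $\operatorname{kernel}(\Pi)$, then $1-\bar a\ge1/(25d)$, and the eigenvalue of $Q-I-\sum_\mu B_\mu$ is
$$\sum_\mu\frac{(a_\mu/d)(\bar a-a_\mu/d)}{(1-\bar a)(1-a_\mu/d)}.$$
Otherwise all $a_\mu$ exceed $24/25$ and that eigenvalue is bounded. Thus, entrywise in this basis,
$$\Big|Q-I-\sum_\mu B_\mu\Big|\le O(1)\sum_{\mu<\nu}|A_\mu A_\nu|\le O(1)\sum_\mu A_\mu^2.\tag{3.1}$$
Apply Lemma 2.1 (iii) to $B_\mu$ and to $A_\mu^2$, with the identity as second factor. This gives
$$PQP=\chi P+\tilde O_2(1/n),\qquad\chi:=1+\tfrac1n\textstyle\sum_\mu\operatorname{tr}B_\mu=1+\tilde O(n^{-1/2}).$$

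Let $E:=X_*-\Pi X\in V_{\le k^2}$. Since $X=\Pi X+Q\Lambda$ and $PX=PX_*$, we have
$$PE=PQ\Lambda=\chi\Lambda-\Xi,\qquad\Xi\in\operatorname{range}(P),\quad\|\Xi\|_F=\tilde O(n^{-1/2}).$$
Lemma 2.1 (i) now yields
$$\|E\|_F=(1+\tilde O(n^{-1/2}))\sqrt{n/p}.\tag{3.2}$$
As $X-X_*=Q\Lambda-E$ and $\|Q\Lambda\|_F=O(\sqrt n)$, part (i) holds for any $s=1+o(1)$.

*Step 2: decomposition of $X$.* Put $p':=p/\chi$ and
$$Z:=\Lambda-p'E=(\Delta E+\Xi)/\chi.$$
By (3.2) and Lemma 2.1 (ii), this $Z$ satisfies (2.1). For unit $T\in V_{\le k^2}$, Lemma 2.1 (i) gives
$$|\langle T,\Xi\rangle|\le\|PT\|_F\|\Xi\|_F=\tilde O(1/n),\qquad|\langle T,Z\rangle|=\tilde O(n^{-1/2}).\tag{3.3}$$
The identity $MX=p'(X_*-\Pi X)+Z$ can be rewritten as $(M+p'I)X=p'X_*+Z+p'Q\Lambda$. (The shift $p'$ corresponds to the implicit ridge parameter of minimum norm interpolation, cf. [7].) Therefore
$$X=p'(M+p'I)^{-1}X_*+\underbrace{(M+p'I)^{-1}\Pi Z}_{=:F}+(M+p'I)^{-1}\big((I-\Pi)Z+p'Q\Lambda\big).$$

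The first term equals $X_*-(M+p'I)^{-1}MX_*$. Here $MX_*\in V_{\le2r}$, because in each matricization $M$ is the sum of a left and a right multiplication. Also, $MX_*=ME+\Pi\Lambda$ has norm $O(n)$. By Lemma 3.2, the first term is $S+O_F(1/n)$ for some $S\in V_{\le k/2}$.

The third term is $QZ+O_F(n^{-1/2})$, since $M\succeq I/(25d)$ on $\operatorname{kernel}(\Pi)$ and $\|Z\|_F=O(\sqrt n)$. Using (3.1) and (2.1), we obtain
$$X=S+F+R,\qquad R=\Big(I+\sum_\nu B_\nu\Big)Z+\tilde O_F(n^{-1/2}).\tag{3.4}$$
Moreover, $\|R\|_F=O(\sqrt n)$, and $\|F\|_F=\tilde O(\sqrt n)$ by (3.3).

*Step 3: proof of (ii).* Fix $\mu$ and write $R^{[\mu]}=(I+B_\mu)Z^{[\mu]}+Z'$, so that
$$Z'=\sum_{\nu\ne\mu}(B_\nu Z)^{[\mu]}+\tilde O_F(n^{-1/2}).$$
The first part of (2.1) gives $\|Z'\|_F=O(k)$. The second part, with $C_\mu=uu^T$ for unit vectors $u$, gives $\|Z'\|_2=\tilde O(n^{-1/2})$.

Evaluate Lemma 2.1 (iii) at $\Lambda$ and take the supremum over $\|C_\mu\|_F\le1$. For $\nu\ne\mu$, this shows
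$$\Lambda^{[\mu]}(\Lambda^{[\mu]})^T=I+O_F(1),\qquad\Lambda^{[\mu]}((B_\nu\Lambda)^{[\mu]})^T=\tfrac1n\operatorname{tr}(B_\nu)I+O_F(1).$$
Both identities remain true with $Z$ in place of $\Lambda$, because $\|\Lambda-Z\|_F=O(1)$ and $\|Z^{[\mu]}\|_2=O(1)$. Hence $Z^{[\mu]}Z'^T=O_F(\log^{5/2}n)$, while $Z'Z'^T=\tilde O_F(n^{-1/2})$. It follows that
$$R^{[\mu]}(R^{[\mu]})^T-\varphi(M_\mu)\quad\text{is both}\quad\tilde O_2(n^{-1/2})\quad\text{and}\quad O_F(\log^{5/2}n).\tag{3.5}$$
Define $s^2:=\|R\|_F^2/n$. Taking traces gives $s^2=1+O(n^{-1/2}\log^{5/2}n)$, so (3.5) also holds for $R/s$.

Let $\Omega_\mu$ project onto the sum of the row spaces of $X_*^{[\mu]}$, $S^{[\mu]}$ and $F^{[\mu]}$. If $v\in\operatorname{range}(\Omega_\mu)$, the tensor with matricization $uv^T$ lies in $V_{\le k^2}$. Indeed, its fibers in any mode $\nu\ne\mu$ lie in the sum of the column spaces of $X_*^{[\nu]}$, $S^{[\nu]}$ and $F^{[\nu]}$. Thus (3.3) bounds $\|Z^{[\mu]}\Omega_\mu\|_2$. Since $\Omega_\mu$ has rank $O(\log^4n)$, we get
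$$\|R^{[\mu]}\Omega_\mu\|_F=\tilde O(n^{-1/2}).\tag{3.6}$$
As $s^2H_\mu=R^{[\mu]}(I-\Omega_\mu)(R^{[\mu]})^T$, part (ii) follows.

*Step 4: proof of (iii).* We first remove the logarithmic loss from (3.3). Split
$$E=E_1+E_2,\qquad E_1=X_*-\Pi S\in V_{\le k},\qquad E_2=-\Pi(F+R)\in V_{\le k^2}.$$
Then $\|E_2\|_F=\tilde O(\sqrt n)$. For unit $T\in V_{\le h}$ with $k\le h\le k^2$, Lemma 2.1 (i) applied to each summand gives
$$|\langle T,Z\rangle|\le(1+o(1))\,c_d\sqrt{phn^2/\ell}+\tilde O(1/n).$$
Consequently,
$$\|\Pi^{(j)}Z\|_F^2\le\eta\,(j+1)kp,\qquad\eta=2c_d^2n^2/\ell+o(1).$$
By (2.3), we have $64d^2\eta\le1$ for large $n$.

On the range of $\Pi^{(j)}-\Pi^{(j-1)}$, the operator $M+p'I$ is at least $t_j/(2d)$. Since $(j+1)p\le(j+1)2^{-j}t_j\le t_j$, we obtain
$$\|(\Pi^{(j)}-\Pi^{(j-1)})F\|_F^2\le4d^2\eta k/t_j.$$
Summing over the levels from $j$ to $m$ gives $\|(I-\Pi^{(j-1)})F\|_F^2\le k/(8t_j)$. So each matricization of this tensor has at most $k/2$ singular values above $\frac12t_j^{-1/2}$.

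The remaining parts of (3.4) satisfy $S+\Pi^{(j-1)}F\in V_{\le jk+k/2}$ and $\|R^{[\mu]}\|_2\le2\le0.4\,t_j^{-1/2}$. By Weyl's inequalities, at most $(j+1)k$ singular values of $X^{[\mu]}$ exceed $0.9\,t_j^{-1/2}$. This proves (iii), since $0.9^2<1/1.1$ and $s=1+o(1)$.

*Step 5: proof of (iv).* Here $\Pi=0$, so $F=0$, $E=X_*$ and $X=Q\Lambda$. The first claim follows from (3.2).

Each $A_\nu$ acts on a matricization by left or right multiplication with a matrix of norm at most $1-w$. The Neumann series of $(M+p'I)^{-1}$ therefore gives
$$\|S^{[\mu]}\|_2\le p'\|X_*^{[\mu]}\|_2/w+o(1).$$
The second claim follows from (3.6) and $p'^2\|X_*\|_F^2\to\alpha$. ∎

### 3.3. Invariance of regularity

For $X$ and $s$ as in Proposition 3.3 and any $\gamma>0$, put $b:=s^2+\gamma$ and $\theta:=s^2/b$. The next weights, rescaled by the common factor $b$, are
$$M_\mu^+:=b\,G_\mu(X,\gamma)^{-1}=\big((1-\theta)I+\theta H_\mu+\theta Y_\mu\Omega_\mu Y_\mu^T\big)^{-1}.\tag{3.7}$$

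**Corollary 3.4.** *Uniformly in $\gamma>0$,*
$$M_\mu^+\preceq1.08I,\qquad\|I-M_\mu^+\|_F\le0.7k,\qquad\operatorname{tr}(I-M_\mu^+)=O(k^2).$$
*Under (2.3), at most $(j+1)k$ eigenvalues of $M_\mu^+$ are below $1.1t_j$. In particular, the $M_\mu^+$ are then regular.*

*Proof.* We have $H_\mu\succeq(\varphi(1.1)-o(1))I\succeq0.93I$, which gives the first bound.

Let $K:=\theta(H_\mu-I)$. The matrix $(I+K)^{-1}-M_\mu^+$ has bounded spectral norm and rank $O(\log^4n)$. Its Frobenius norm is thus $O(\log^2n)=o(k)$, and its trace is $O(\log^4n)$.

By Proposition 3.3 (ii), replacing $H_\mu$ by $\varphi(M_\mu)$ changes $(I+K)^{-1}$ by $o(k)$ in Frobenius norm. For each eigenvalue $a\in[-0.1,1)$ of $A_\mu$, the assumption $d\ge3$ gives
$$\Big|1-\frac1{1+\theta(\varphi(1-a)-1)}\Big|\le\big|1-(1-a/d)^2\big|\le0.68|a|.$$
This proves the second bound.

The third follows from $I-(I+K)^{-1}=K-K^2(I+K)^{-1}$, where $\operatorname{tr}K=o(1)$ and $\|K\|_F=O(k)$. The eigenvalue count follows from Proposition 3.3 (iii). ∎

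## 4. Convergence and stagnation of IRLS-$0\mathcal K$

### 4.1. Decline of the objective function

In this subsection, assume (2.3) and $\alpha>\alpha_dr$. The starting value is the update for the regular weights $M_\mu=I$. By Corollary 3.4 and induction, Proposition 3.3 applies to every $X^{(i)}$. We denote the associated numbers by $s_i$ and $b_i=s_i^2+\gamma^{(i)}$.

As in the convex analyses [11, 12], we test the least squares problem in the direction of the reference solution. The constant $\alpha_d$ arises because a small decline forces consecutive weights to nearly agree.

**Lemma 4.1.** *There are constants $\varepsilon,c_0>0$ such that $f_{i-1}-f_{i+1}\ge c_0$ whenever $i\ge1$ and $\gamma^{(i)}\le\varepsilon s_i^2$.*

*Proof.* We omit the index $i$. The implied constants below do not depend on $\varepsilon$, and $n$ is large in terms of $\varepsilon$. Let $M_\mu=b_{i-1}W_\mu^{(i-1)}$ be the weights that produced $X$, and let $M_\mu^+=bW_\mu$.

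We may assume $f_{i-1}-f_i<\varepsilon-\log(1+\varepsilon)$, since otherwise there is nothing to prove. Then (1.2) and (1.3) imply
$$(1-\varepsilon)W_\mu\preceq W_\mu^{(i-1)}\preceq(1+\varepsilon)W_\mu.$$
Both $M_\mu$ and $M_\mu^+$ have trace $(1+o(1))n$. Hence $b_{i-1}/b=1+O(\varepsilon)$ and $M_\mu^+=M_\mu+O_2(\varepsilon)$. Also $1-\theta\le\varepsilon$.

Multiply the inverse of (3.7) by $M_\mu^+$ on both sides. With Proposition 3.3 (ii) and (2.2), this yields
$$\theta M_\mu^+Y_\mu\Omega_\mu Y_\mu^TM_\mu^+=M_\mu-M_\mu^2\varphi(M_\mu)+O_2(\varepsilon)\preceq(\alpha_d+O(\varepsilon))I.$$
Let $\Omega^*_\mu$ project onto the row space of $X_*^{[\mu]}$. It has rank at most $r$, and its range lies in that of $\Omega_\mu$. Thus
$$\|W_\mu X^{[\mu]}\Omega_\mu^*\|_F\le s^{-1}\sqrt{r(\alpha_d+O(\varepsilon))}.\tag{4.1}$$

For $D:=X-X_*$, we have
$$\langle W_\mu X,D\rangle=\langle W_\mu X^{[\mu]}(I-\Omega_\mu^*),X^{[\mu]}\rangle+\langle W_\mu X^{[\mu]}\Omega_\mu^*,D^{[\mu]}\rangle.\tag{4.2}$$
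Since $(X^{[\mu]})^TW_\mu X^{[\mu]}\preceq I$, the first term is at least $n-\gamma\operatorname{tr}W_\mu-r\ge(1-1.1\varepsilon)n-r$. We bound the second by (4.1) and Proposition 3.3 (i). For $\widehat{\mathcal W}:=\sum_\mu W_\mu$, this gives
$$\langle\widehat{\mathcal W}X,D\rangle\ge dn\Big(1-\sqrt{\alpha_dr/\alpha}-O(\varepsilon)\Big),\qquad\langle D,\widehat{\mathcal W}D\rangle\le\frac{1.1d}{b}\|D\|_F^2=O(n^2).$$
Fix $\varepsilon$ so small that the bracket is positive. All tensors $X-tD$, $t\in\mathbb R$, are admissible. Minimizing over $t$ and using (1.3), we conclude
$$f_i-f_{i+1}\ge\frac{\langle\widehat{\mathcal W}X,D\rangle^2}{\langle D,\widehat{\mathcal W}D\rangle}\ge c_0.\qquad∎$$

**Lemma 4.2.** *For all $i\ge0$, we have $f_i=f_{b_i}(X_*)+O(n)$.*

*Proof.* Omit the index $i$ and compare the numbers $\sigma_l(X^{[\mu]})^2+\gamma$ and $\sigma_l(X_*^{[\mu]})^2+b$. By Corollary 3.4, both are at least $b/1.1$, and for all but $O(\log^4n)$ indices $l$ both are at most $25b$.

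For the other indices, the two singular values differ by at most $\|X-X_*\|_F=O(n\sqrt b)$. So the two numbers agree up to a factor $O(n^2)$. Summing logarithms gives the claim. ∎

### 4.2. Proof of Theorem 2.2

*(i)* Any solution $X$ of (1.1) lies in $V_{\le dr}$. Thus $X-X_*\in V_{\le(d+1)r}\cap\operatorname{kernel}(P)$, which is $\{0\}$ by Lemma 2.1 (i).

*(ii)* Given $i$, let $j\le i$ be the last index with $\gamma^{(j)}>\varepsilon s_j^2$, or $j=0$ if there is none. Lemma 4.1 gives $f_i\le f_j-c_0\lfloor(i-j)/2\rfloor$. By Lemma 4.2,
$$f_{b_i}(X_*)-f_{b_j}(X_*)\le O(n)-c_0(i-j)/2.$$
The derivative of $f_b(X_*)$ with respect to $\log b$ lies between $d(n-r)$ and $dn$. Hence $b_i\le O(1)\,e^{-2c(i-j)/n}b_j$ for a constant $c>0$.

If $j>0$, then $b_j\le(1+1/\varepsilon)\gamma^{(j)}$. If $j=0$, then $b_0\le O(n^{-2})\|X_*\|_F^2+\gamma^{(0)}$ by Proposition 3.3 (i), because $X^{(0)}=PX_*$. The claim follows from $\|X^{(i)}-X_*\|_F=O(n\sqrt{b_i})$.

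*(iii)* Let $w$ attain the maximum in (2.2). Since $w(1-w)\ge\alpha_d\ge0.14$, we have $0.14\le w\le0.86$. We show by induction that the rescaled weights satisfy (R1) and $M_\mu\succeq wI$. Condition (R2) then holds trivially, so (2.3) is not needed.

The claim is true for $M_\mu=I$. If it holds for the current weights, Proposition 3.3 (ii) and (iv) give
$$\|Y_\mu\|_2^2\le\varphi(w)+\frac{\alpha}{\rho w^2}+o(1)=\frac1w-\frac{\alpha_d-\alpha/\rho}{w^2}+o(1).\tag{4.3}$$
This is smaller than $1/w$, so $M_\mu^+\succeq wI$ for every $\gamma>0$. Corollary 3.4 supplies (R1). Thus Proposition 3.3 (iv) applies to every iterate. ∎

**Remark 4.3.** Part (ii) also holds for an arbitrary $X^{(0)}\in\mathcal L^{-1}(y)$, provided $\gamma^{(0)}\ge\|X^{(0)}\|_F^2$. The matrices $M_\mu=\gamma^{(0)}W_\mu^{(0)}$ then have spectrum in $[\frac12,1]$ and $\operatorname{tr}(I-M_\mu)\le1$, so they are regular. Proposition 3.3 (iv) gives $\|X^{(1)}-X_*\|_F\le2\|X_*\|_F$, and the proof applies from $i=1$ on.

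## 5. Hierarchical families

Let $n=\bar n^{d'}$ with $d'$ fixed, and regard each mode as a block of $d'$ modes of size $\bar n$. Let $\mathcal K$ consist of the $d$ blocks together with any nonempty proper subsets of them, chosen in the same way in each block. For $d=3$ and a binary tree in each block, $\mathcal K$ is an exhaustive hierarchical family in the sense of [10].

The objective function and the iteration now include all $J\in\mathcal K$. The index $\mu$ continues to refer to the blocks.

**Corollary 5.1.** *Theorem 2.2 holds for these families, for all $X_*\neq0$ with $\operatorname{rank}(X_*^{[J]})\le r$, $J\in\mathcal K$, and all schedules that satisfy $\gamma^{(i)}\le\min_\mu\sigma_n((X^{(i)})^{[\mu]})^2$.*

*Proof.* Part (i) follows as before, with $|\mathcal K|r$ in place of $dr$.

Consider an iterate produced by regular weights. All but $o(n)$ eigenvalues of $Y_\mu Y_\mu^T$ are $1+o(1)$, so $\gamma=O(s^2)$. Let $J$ be a proper subset of block $\mu$, and let $\tau:=n/\bar n^{|J|}\ge n^{1/d'}$.

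In a suitable ordering, $X^{[J]}(X^{[J]})^T=\tau s^2\bar G$, where $\bar G$ is the mean of the $\tau$ diagonal blocks of $Y_\mu Y_\mu^T$. By Proposition 3.3, we have $\bar G\succeq0.93I$, and $\bar G$ is the sum of $I+O_F(k/\sqrt\tau)$ and a positive semidefinite matrix of rank $O(\tau\log^4n)$.

Put $\kappa_J:=b/(\tau s^2+\gamma)=O(1/\tau)$. The weight $W_J=(\tau s^2\bar G+\gamma I)^{-1}$ then satisfies $\|bW_J\|_2=O(1/\tau)$ and
$$\|bW_J\otimes I_\tau-\kappa_JI\|_F=\kappa_J\sqrt\tau\;O\big(k/\sqrt\tau+\sqrt\tau\log^2n\big)=O(\log^2n).$$
The total rescaled weight on block $\mu$ is therefore $M_\mu^++\Gamma_\mu$, where
$$0\preceq\Gamma_\mu\preceq o(1)I,\qquad\Gamma_\mu=\kappa I+O_F(\log^2n).$$
Here $\kappa=\sum_J\kappa_J=o(1)$ is the same for all blocks. By the margins in Corollary 3.4, the matrices $(M_\mu^++\Gamma_\mu)/(1+\kappa)$ satisfy (R1), and under (2.3) also (R2). They differ from $M_\mu^+$ by $o(1)$ in spectral norm. Part (iii) now follows from the fixed margin in (4.3).

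For part (ii), the derivation of (4.1) tolerates this $o(1)$ perturbation. In the analogue of (4.2) for an additional set $J$, the first term is nonnegative. The second is $o(n)$, since $\|W_JX^{[J]}\|_2\le\|W_J\|_2^{1/2}=o(1/s)$. The bound $\langle D,\widehat{\mathcal W}D\rangle=O(n^2)$ is unchanged, so Lemma 4.1 holds.

In Lemma 4.2 there are $O(n^{1-1/d'})$ additional pairs of numbers. All are at least $b$, so each pair contributes $O(\log n)$ by the same argument. Finally, the derivative of $f_b(X_*)$ with respect to $\log b$ grows by at most $o(n)$. The proof in Section 4.2 thus applies. ∎

## 6. Conclusions and outlook

For the Tucker family and Gaussian measurements, the number of measurements alone decides whether IRLS-$0\mathcal K$ recovers all of $V_{\le r}$. The schedule $\gamma\searrow0$ affects only the speed. At the threshold $\alpha_drn^{d-1}$, there are fewer measurements than a single rank $r$ matricization has degrees of freedom, so recovery relies on the joint action of the modes. On the other hand, $\dim V_{\le r}=O(n)$. Recovery near the dimension of the variety, as observed for small tensors in [10], therefore does not extend to large $n$ for this family.

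For $d=3$ and small $r$, the range $\alpha_3r<\alpha\le\bar\alpha$ remains open. We also leave open sampling operators, switching weights, and trees with unequal branches.

## Appendix A. Proof of Lemma 2.1

We use the Hanson–Wright inequality [18]. For a standard Gaussian vector $g$, a symmetric matrix $B$ and an absolute constant $C_0$,
$$|g^TBg-\operatorname{tr}B|\le C_0(\sqrt x\|B\|_F+x\|B\|_2)\tag{A.1}$$
holds with probability at least $1-2e^{-x}$.

We also use two standard facts on nets. Every subset of the unit ball of a $q$-dimensional normed space has an $\epsilon$-net with at most $(3/\epsilon)^q$ points. The norm of a quadratic form or a bilinear map is at most twice its maximal modulus on $\frac14$-nets.

For a fixed unit tensor $T$, rotation invariance shows that $\|PT\|_F^2$ is distributed as $(g_1^2+\dots+g_\ell^2)/\|g\|^2$ with $g\in\mathbb R^{n^d}$. For $x=o(\ell)$, (A.1) thus gives
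$$|\langle T,\Delta T\rangle|\le C_1p\sqrt{x/\ell}\tag{A.2}$$
with probability at least $1-4e^{-x}$, where $C_1$ is absolute.

*(i)* We follow the covering arguments of [2, 16, 17]. A unit tensor in $V_{\le h}$ has a Tucker decomposition with orthonormal $n\times h$ factors and a unit core. Take $\epsilon$-nets for the factors in spectral norm and for the core in Frobenius norm. This gives at most $(3/\epsilon)^{dnh+h^d}$ unit tensors, where $h^d\le nh$ for large $n$. By telescoping, every unit tensor in $V_{\le h}$ differs from one of them by a sum of $d+1$ elements of $V_{\le h}$, each of norm at most $\epsilon$.

Choose $\epsilon=1/(4d+4)$, and let $x$ be a large multiple of $nh$ that depends only on $d$. By (A.2) and polarization, the asserted bound holds on all pairs of net points with probability at least $1-e^{-2n}$. The supremum over all unit pairs exceeds the maximum over the net by at most $2(d+1)\epsilon=\frac12$ times itself. A union bound over $h$ completes the proof.

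*(ii)* Let $x=nk^2\log^2n$ and fix a unit tensor $T$. With $q=\|PT\|_F^2$, we have
$$PT=qT+\sqrt{q(1-q)}\,\xi,$$
where $\xi$ is uniform on the unit sphere of $T^\perp$. Realize $\xi$ as the normalization of $g-\langle g,T\rangle T$, for a standard Gaussian tensor $g$. Outside an event of probability $O(e^{-x})$, (A.1) and (A.2) give
$$\sqrt{n/p}\,\Delta T=(1+\tilde O(n^{-1/2}))\,n^{(1-d)/2}g+\tilde O(n^{-1/2})\,T.$$

Let $u,v$ be fixed unit vectors. With the same probability bound, $\|u^Tg^{[\mu]}\|^2=n^{d-1}(1+\tilde O(n^{-1/2}))$, and the contraction of $g$ with $u$ and $v$ in modes $\mu$ and $\nu$ has squared norm $\tilde O(n^{d-2})$. Taking $\frac14$-nets for $u$ and $v$ proves (2.1) for $C_\mu=uu^T$ and $B_\nu=vv^T$. The general case follows by expanding $\|C_\mu B_\nu Z\|_F^2$ in eigenbases of $C_\mu$ and $B_\nu$.

Finally, take a union bound over the net from (i) with $h=k^2$ and $\epsilon=n^{-3}$, whose cardinality is $e^{o(x)}$. The map $T\mapsto\sqrt{n/p}\,\Delta T$ is $O(n)$-Lipschitz, so the bounds extend to all $T$.

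*(iii)* The case $B_\nu=I$ is essentially the estimate on random subspaces behind Hastings' counterexample [8], in the form given by Aubrun, Szarek and Werner [1]. We argue directly.

Let $\|C_\mu\|_F\le1$ and $\|B_\nu\|_2\le1$. As an operator on tensors,
$$\mathcal A:=C_\mu B_\nu-n^{-2}\operatorname{tr}(C_\mu)\operatorname{tr}(B_\nu)I$$
has trace zero, Frobenius norm at most $n^{(d-1)/2}$ and spectral norm at most $2$. For unit $z\in\mathbb R^\ell$, the vector $L^Tz$ is standard Gaussian.

Apply (A.1) with $x$ a large multiple of $n^{d-1}$. This permits a union bound over $\frac14$-nets for $z$, $C_\mu$ and $B_\nu$, each in its own norm, since there are at most $9^{\ell+2n^2}$ triples. As $\mathcal A$ is bilinear in $(C_\mu,B_\nu)$, we obtain $\|L\mathcal AL^T\|_2=O(n^{d-1})$ uniformly. In the same way, $LL^T\succeq\frac12n^dI$. Since $P=L^T(LL^T)^{-1}L$, it follows that
$$\|P\mathcal AP\|_2\le2n^{-d}\|L\mathcal AL^T\|_2=O(1/n).$$
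For large $n$, the failure probabilities in the three parts sum to less than $e^{-n}$. ∎
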